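# An activation threshold for tracking points in optimal control of the planar obstacle problem

Claude

*Autonomous unpublished manuscript*

Point-tracking control of the obstacle problem for the Laplacian is studied in two dimensions, with zero obstacle, load $f$ and control cost $\frac\nu2\|u\|_{L^2}^2$. We ask when a local minimizer leaves the state on the obstacle at a tracking point $w$ with target $y_w>0$. Without control constraints, and for $f$ of class $C^{1,1}$ near $w$, this requires that $w$ be interior to the active set and that $y_w\le 4\pi\nu\max(0,-f(w))$. If the inequality is strict, such a point can be deleted without affecting local optimality. For constant negative loads and small targets, the global minimizer is found in closed form, and its point values arise by soft thresholding. Limits of merely stationary points of an averaged penalty scheme obey the same bound if the penalty parameter $\gamma$ and the averaging radius $r$ satisfy $\gamma r^2\to0$. This coupling cannot be relaxed.

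*2020 Mathematics Subject Classification:* 49K21, 49J40, 35R35.

*Keywords:* Obstacle problem, point-tracking, local minimizers, penalty method, soft thresholding.

## 1. Introduction

Brett, Elliott, Hintermüller and Löbhard [7] introduced optimal control problems in which the solution of a planar obstacle problem is fitted to targets $y_w$ at finitely many points $w$. A positive target may fail to lift the state off the obstacle. Near such a point the state can be insensitive to all small bounded changes of the control, so that the measurement is effectively discarded. This paper determines when discarding it is locally optimal.

For linear and semilinear equations, point-tracking is treated in [2, 4, 6]. For the obstacle problem, first order theory goes back to Mignot [14]. It was extended to point values in [7], in the form of C-stationarity, and to pointwise state constraints in [15]. Sufficient conditions are given in [1, 8, 11], and [8] contains strongly stationary points that are not minimizers. These three works require objectives that are smooth on $H_0^1(\Omega)$, which excludes point values. To our knowledge, no known condition decides the question above.

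The answer is a threshold. For the Laplacian, unconstrained controls and a load $f$ that is $C^{1,1}$ near $w$, a local minimizer with state $\bar y$ satisfies

$$\bar y(w)=0<y_w\quad\Longrightarrow\quad y_w\le4\pi\nu\max(0,-f(w))\ \text{ and }\ \bar y=0\text{ near }w. \tag{1.1}$$

In particular, the free boundary avoids such tracking points. Nothing is assumed about the active set or the other targets. The converse holds except at equality (Theorem 3.3), and it is complemented by explicit global solutions (Theorem 3.5). The threshold comes from controls that concentrate on a disc of radius $R$: in two dimensions their cost and their effect on $y(w)$ are both of order $R^2$. Directional derivatives of first and second order do not see these controls. It is therefore unexpected that the *first order* system of the penalty scheme of [7] enforces the threshold, with the exact constant, when $\gamma r^2\to0$ (Theorem 4.2). The analysis in [7] leaves $\gamma$ and $r$ uncoupled.

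Several ingredients come from elsewhere. The elimination of the control is due to Christof and Wachsmuth [8]. It leads to a fourth order functional of Alt–Caffarelli type, see [3, 9, 10, 12], and Lemma 3.1 is a nondegeneracy estimate of the kind familiar there. Proposition 2.1 rests on the level set method of Talenti [16], in a form recorded in [5]. The radial profile is that of the point-loaded blister test of Malyshev and Salganik [13], whose debonding force is independent of the radius. With bending stiffness $\nu$ and adhesion energy $\nu f^2/2$, that force is $4\pi\nu|f|$.

Section 2 contains the model problem and a sharp bound for point values of the state. Local and global minimizers are analyzed in Section 3, and the penalty scheme in Section 4. Section 5 gives a partial extension to control constraints.

*Notation.* We write $t_\pm=\max(0,\pm t)$ and $\|\cdot\|=\|\cdot\|_{L^2(\Omega)}$. The open disc with centre $x$ and radius $R$ is $B_R(x)$, and $\chi_M$ is the characteristic function of $M$. Radial functions are also regarded as functions of $s=|x|$. The modified Bessel functions are $K_0$ and $K_1$. The constants $c,C>0$ may change from line to line.

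## 2. Model problem and a sharp pointwise bound

### 2.1 *Statement of the problem*

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $f\in L^2(\Omega)$. For $u\in L^2(\Omega)$, the state $y=S(u)\in H_0^1(\Omega)$ solves

$$y\ge0,\qquad \xi:=-\Delta y-u-f\ge0,\qquad \xi y=0. \tag{2.1}$$

We use the following standard facts, cf. [15, Sec. 2.3]. The state belongs to

$$\mathcal Y=\{y\in H_0^1(\Omega)\mid \Delta y\in L^2(\Omega),\ y\ge0\}\subset H^2_{\rm loc}(\Omega)\cap C(\bar\Omega).$$

It is the least nonnegative supersolution and is increasing in $u+f$. Moreover, $\|S(u)-S(v)\|_{L^\infty}\le C\|u-v\|$.

Given a finite set $I\subset\Omega$, targets $y_w\in\mathbb R$ and $\nu>0$, the problem is

$$\text{Minimize }\ J_I(u)=\frac12\sum_{w\in I}\big(S(u)(w)-y_w\big)^2+\frac\nu2\|u\|^2\quad\text{over }u\in L^2(\Omega). \tag{2.2}$$

It has a solution [7, Prop. 2.5]. Local minimality always refers to the $L^2$-norm.

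For $y\in\mathcal Y$ we have $\Delta y=0$ a.e. on $\{y=0\}$. Hence $S(u)=y$ if and only if $u=-\Delta y-f$ on $\{y>0\}$ and $u\le-f$ on $\{y=0\}$. These controls form a convex set, whose element of pointwise least modulus is

$$U(y)=-(\Delta y+f)\chi_{\{y>0\}}-f_+\chi_{\{y=0\}}.$$

Every local minimizer therefore satisfies $\bar u=U(S(\bar u))$, cf. [8, Sec. 4]. For open $O\subset\Omega$ we put

$$E_O(y):=\int_OU(y)^2\,dx=\int_O\big((\Delta y+f)^2+f_-^2\chi_{\{y>0\}}-f_-^2\big)\,dx. \tag{2.3}$$

### 2.2 *The cost of lifting the state at a point*

Let $\varphi=(1-|x|^2+|x|^2\log|x|^2)\chi_{B_1(0)}$. Then $0\le\varphi\in H^2(\mathbb R^2)$, $\Delta\varphi=4(1+\log|x|^2)$ in $B_1(0)$, and $\int(\Delta\varphi)^2=16\pi$. For $g,R>0$ define

$$u_{w,R}=g\Big(\log\frac{R^2}{|x-w|^2}\Big)_+,\qquad y_{w,R}=\frac{gR^2}4\,\varphi\Big(\frac{x-w}R\Big),$$

and let both be zero for $R=0$. If $f\equiv-g$ and $B_R(w)\subset\Omega$, then

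$$S(u_{w,R})=y_{w,R},\qquad y_{w,R}(w)=gR^2/4,\qquad \|u_{w,R}\|^2=2\pi g^2R^2. \tag{2.4}$$

PROPOSITION 2.1 Let $y=S(u)$. Let $O\subset\Omega$ be open with $y=0$ on $\partial O$ and $f\le-g<0$ in $O$. Then

$$8\pi g\,y(w)\le\|u\|_{L^2(O)}^2\qquad\text{for all }w\in O.$$

Equality implies $u=u_{w,R}$ a.e. in $O$, with $R=2\sqrt{y(w)/g}$.

*Proof.* We may assume $y(w)>0$. Let $D\subset O$ be the component of $\{y>0\}$ containing $w$. Let $G$ be its Green function with pole $w$, extended by zero, and set $\mu(t)=|\{G>t\}|$. If $D$ is smooth, the coarea formula and the Cauchy–Schwarz and isoperimetric inequalities give, for a.e. $t>0$,

$$-\mu'(t)=\int_{\{G=t\}}|\nabla G|^{-1}\,dS\ge\mathcal H^1(\{G=t\})^2\ge4\pi\mu(t), \tag{2.5}$$

because $\int_{\{G=t\}}|\nabla G|\,dS=1$. So $e^{4\pi t}\mu(t)$ is nonincreasing. This extends to general $D$ by exhaustion, cf. [5, Thm. 3]. Consequently

$$\int G^2\,dx=2\int_0^\infty\!\!\int_t^\infty\mu(s)\,ds\,dt\le\frac1{2\pi}\int G\,dx.$$

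As $y$ is continuous and vanishes on $\partial D$, exhaustion also gives $y(w)=\int G(u+f)\,dx$. Thus

$$y(w)\le\int Gu\,dx-2\pi g\int G^2dx=\frac1{8\pi g}\Big(\|u\|^2_{L^2(O)}-\|u-4\pi gG\|_{L^2(O)}^2\Big).$$

In the case of equality, $u=4\pi gG$ in $O$ and $\mu(t)=\pi R^2e^{-4\pi t}$ for some $R>0$. For large $t$ the curve $\{G=t\}$ is smooth, and equality in (2.5) makes it a circle on which $|\nabla G|$ is constant. The circle is therefore centred at $w$. By unique continuation, $G=\frac1{2\pi}\log(R/|x-w|)$ in $D$. Hence $D\subset B_R(w)$, with equal measure, and $u=u_{w,R}$ in $O$. The value of $R$ follows from (2.4). □

EXAMPLE 2.2 Let $f\equiv-g<0$ and $\bar u=0$, so that $\bar y=0$. The C-stationarity system of [7, Def. 3.4] holds for all targets, with $p=0$ and $\lambda=-\sum_w y_w\delta_w$. Since $S(u)=0$ for $u\le g$, the zero control is a strict local minimizer in $L^\infty(\Omega)$. For $h\in L^2(\Omega)$, monotonicity and Proposition 2.1 with the load $-g/2$ give

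$$S(th)(w)\le(4\pi g)^{-1}\|(th-g/2)_+\|^2=o(t^2).$$

Thus $J_I(th)=J_I(0)+\frac\nu2t^2\|h\|^2+o(t^2)$, and the second directional derivative is uniformly positive. Nevertheless, for small $R$,

$$J_I(u_{w,R})-J_I(0)=\frac{gR^2}4(4\pi\nu g-y_w)+\frac{g^2R^4}{32}.$$

So $\bar u$ is not a local minimizer if some $y_w$ exceeds $4\pi\nu g$.

## 3. Characterization of minimizers

### 3.1 *Nondegeneracy*

We call $y\in\mathcal Y$ *cut-off minimal* in an open set $O\Subset\Omega$ if $E_O(y)\le E_O((1-\zeta)y)$ for all $\zeta\in C_c^\infty(O)$ with $0\le\zeta\le1$.

LEMMA 3.1 Let $f\in C^{1,1}(\bar O)$, let $y$ be cut-off minimal in $O$, and let $B_R=B_R(x_0)\subset O$. Then

$$\int_{B_{R/2}}\big((\Delta y)^2+f_-^2\chi_{\{y>0\}}\big)\,dx\le C\int_{B_R}\big(R^{-4}y^2+y\big)\,dx, \tag{3.1}$$

where $C$ depends only on $\|\Delta f\|_{L^\infty(O)}$. If also $f\le-g<0$ in $O$, there is $\kappa\in(0,1)$, depending only on $g$ and $\|\Delta f\|_{L^\infty(O)}$, such that

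$$R\le\kappa\ \text{ and }\ \sup_{B_R}y\le\kappa R^2\quad\Longrightarrow\quad y(x_0)=0. \tag{3.2}$$

*Proof.* Take a standard cut-off function $\zeta\in C_c^\infty(B_R)$ with $\zeta=1$ on $B_{R/2}$, and let $z=(1-\zeta^4)y$. Then

$$\Delta z=(1-\zeta^4)\Delta y-\zeta^2h,\qquad|h|\le C(R^{-1}\zeta|\nabla y|+R^{-2}y)\chi_{B_R}.$$

By the Cauchy–Schwarz inequality, $(\Delta z)^2\le(1-\zeta^4)(\Delta y)^2+h^2$. We insert this into $E_O(y)\le E_O(z)$ and integrate the term containing $f\Delta(y-z)$ by parts. This yields

$$\int\zeta^4(\Delta y)^2dx+\int_{B_{R/2}}f_-^2\chi_{\{y>0\}}\,dx\le\int_{B_R}(h^2+2|\Delta f|y)\,dx.$$

Now (3.1) follows from Young's inequality and the identity

$$\int\zeta^2|\nabla y|^2dx=-\int\zeta^2y\Delta y\,dx+\frac12\int y^2\Delta(\zeta^2)\,dx.$$

Under the hypotheses of (3.2), estimate (3.1) gives $|\{y>0\}\cap B_{R/2}|\le C\kappa^2R^2$. Hence $\int_{B_{R/2}}y^2\le C\kappa^4R^6$ and $\int_{B_{R/2}}y\le C\kappa^3R^4$. A second application of (3.1) gives $\int_{B_{R/4}}(\Delta y)^2\le C\kappa^4R^2$. By interior estimates,

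$$\sup_{B_{R/8}}y\le C\big(R\|\Delta y\|_{L^2(B_{R/4})}+R^{-1}\|y\|_{L^2(B_{R/4})}\big)\le C\kappa^2R^2\le\kappa(R/8)^2$$

if $\kappa$ is small. Iteration proves $y(x_0)=0$. □

### 3.2 *Necessary conditions*

THEOREM 3.2 Let $w\in I$ and $y_w>0$, and let $f$ be of class $C^{1,1}$ near $w$. Let $\bar u$ be a local minimizer of (2.2) whose state satisfies $\bar y(w)=0$. Then

$$y_w\le4\pi\nu f_-(w),$$

and both $\bar y$ and $\bar u$ vanish in a neighbourhood of $w$.

*Proof.* We take $w=0$ and centre all discs there.

*Localization.* Let $\bar u$ be optimal within distance $\delta$. Choose $B=B_\rho\Subset\Omega$ such that $\bar B\cap I=\{0\}$, $f\in C^{1,1}(\bar B)$ and $E_B(\bar y)\le\delta^2/16$. We claim that

$$y_wz(0)-\tfrac12z(0)^2\le\tfrac\nu2\big(E_B(z)-E_B(\bar y)\big) \tag{3.3}$$

whenever $z\in\mathcal Y$, $z-\bar y$ is supported in $B$, and $z(0)\le\nu\delta^2/(32y_w)$. Indeed, if (3.3) fails, then $J_I(U(z))<J_I(\bar u)$ and $E_B(z)\le\delta^2/8$. This is impossible, because then

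$$\|U(z)-\bar u\|\le E_B(z)^{1/2}+E_B(\bar y)^{1/2}<\delta.$$

In particular, $\bar y$ is cut-off minimal in $B$.

*Moving the state past the tracking point.* Let $\eta\in C_c^\infty(B)$ equal one near $0$, and let $e$ be a unit vector. For small $|t|$ set

$$T_t(x)=x+t\eta(x)e,\qquad z_t=\bar y\circ T_t^{-1}.$$

Then $z_t(0)=\bar y(-te)$. With $M_t=(DT_t)^{-1}=\mathrm{Id}-t\,e\otimes\nabla\eta/(1+t\partial_e\eta)$, we have

$$h_t:=(\Delta z_t+f)\circ T_t=\sum_{i,j,l}(M_t)_{ji}\,\partial_j\big((M_t)_{li}\,\partial_l\bar y\big)+f\circ T_t.$$

A change of variables in (2.3) gives

$$E_B(z_t)+\int_Bf_-^2\,dx=\int_B\big(h_t^2+(f_-^2\circ T_t)\chi_{\{\bar y>0\}}\big)(1+t\partial_e\eta)\,dx. \tag{3.4}$$

Put $\omega=|\eta|+|\nabla\eta|$ and $\Theta=(1+|D^2\bar y|)\,\omega+|\nabla\bar y||D^2\eta|$. For $|t|\omega\le\frac12$, differentiation of the explicit formula for $M_t$ shows that

$$\omega|h_t|\le C\Theta,\qquad|\partial_th_t|\le C\Theta,\qquad|\partial_t^2h_t|\le C\omega\Theta,$$

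with $C$ independent of $\eta$ and $e$. Since $f_-^2\in C^{1,1}(\bar B)$, the integrand on the right of (3.4) is $C^{1,1}$ in $t$ for a.e. $x$, with second derivative bounded by $C\Theta^2$. We add (3.3) for $z_t$ and $z_{-t}$. For small $|t|$, uniformly in $e$, this gives

$$\tfrac12y_w\big(\bar y(te)+\bar y(-te)\big)\le C\nu t^2\int_B\Theta^2dx.$$

Therefore, with $C$ independent of $\eta$,

$$\limsup_{x\to0}\frac{\bar y(x)}{|x|^2}\le C\int_B\Big((1+|D^2\bar y|^2)(\eta^2+|\nabla\eta|^2)+|\nabla\bar y|^2|D^2\eta|^2\Big)dx. \tag{3.5}$$

*Decay at the tracking point.* Any fixed $\eta$ in (3.5) yields $\bar y\le C|x|^2$ near $0$. By (3.1) and interior $H^2$-estimates, for small $R$,

$$\int_{B_R}\big(|D^2\bar y|^2+R^{-2}|\nabla\bar y|^2\big)\,dx\le CR^2. \tag{3.6}$$

Now fix $\eta_0\in C_c^\infty(B_1)$ with $0\le\eta_0\le1$ and $\eta_0=1$ on $B_{1/2}$, and choose

$$\eta(x)=\frac1N\sum_{n=N+1}^{2N}\eta_0(2^nx).$$

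The derivatives of $\eta$ live on $N$ dyadic annuli. By (3.6), the derivative terms in (3.5) contribute at most $CN^{-2}$ on each annulus, and the term with $\eta^2$ is $O(4^{-N})$. Letting $N\to\infty$, and then using (3.1) again, we obtain

$$\bar y(x)=o(|x|^2),\qquad\int_{B_R}(\Delta\bar y)^2dx=o(R^2). \tag{3.7}$$

*The threshold.* For $c>0$ let $z=\bar y+cR^2\varphi(x/R)$. By (2.3), (3.7), the continuity of $f$ and $\int\Delta\varphi=0$,

$$E_B(z)-E_B(\bar y)\le\big(16\pi c^2+\pi f_-(0)^2+o(1)\big)R^2\qquad\text{as }R\to0.$$

So (3.3) gives $y_w\le\frac\nu2\big(16\pi c+\pi f_-(0)^2/c\big)$. The infimum of the right hand side over $c$ is $4\pi\nu f_-(0)$.

*Vanishing near $w$.* We now know that $f(0)<0$, so (3.2) is available near $0$. By (3.7) there is a small $R\le\kappa$ with $\sup_{B_{2R}}\bar y\le\kappa R^2$. Applying (3.2) at each $x_0\in B_R$ gives $\bar y=0$ in $B_R$. There we also have $\bar u=U(\bar y)=-f_+=0$. □

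### 3.3 *Sufficient conditions*

THEOREM 3.3 Let $w\in I$, let $f$ be of class $C^{1,1}$ near $w$, and assume $0<y_w\ne4\pi\nu f_-(w)$. Let $\bar u$ be a control whose state satisfies $\bar y(w)=0$. Then $\bar u$ is a local minimizer of $J_I$ if and only if

(a) $y_w<4\pi\nu f_-(w)$,

(b) $\bar y$ vanishes near $w$, and

(c) $\bar u$ is a local minimizer of $J_{I\setminus\{w\}}$.

*Proof.* Conditions (a) and (b) are necessary by Theorem 3.2. For $u$ near $\bar u$ we have $0\le S(u)(w)\le2y_w$. So the term belonging to $w$ has a local maximum at $\bar u$, and (c) is necessary.

Conversely, assume (a)–(c) and choose $g$ with $y_w/(4\pi\nu)<g<-f(w)$. Take $\rho$ so small that $\bar B_{4\rho}=\bar B_{4\rho}(w)\subset\Omega$ contains no other tracking point, and that $\bar y=0$, $f\le-g$ and $f\in C^{1,1}$ there. By (c), $\bar u=U(\bar y)=0$ in $B_{4\rho}$.

Let $u$ be close to $\bar u$, and set $y=S(u)$ and $O=B_{4\rho}\setminus\bar B_\rho$. Let $z$ minimize $E_O$ among the elements of $\mathcal Y$ with $z-y\in H_0^2(O)$, extended by zero. A minimizer exists, since (2.3) is coercive and weakly lower semi-continuous on this set. Define $\tilde u=U(z)$ in $O$ and $\tilde u=u$ elsewhere. Then $S(\tilde u)=z$ and $\|\tilde u\|_{L^2(O)}\le\|u\|_{L^2(O)}$, so that

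$$J_I(\tilde u)\le J_I(u),\qquad\|\tilde u-\bar u\|\le\|u-\bar u\|.$$

Hence $z\le C\|u-\bar u\|$ in $O$. Moreover, $z$ is cut-off minimal in $O$. If $\|u-\bar u\|$ is small enough, (3.2) shows that $z=0$ on $\bar B_{3\rho}\setminus B_{2\rho}$.

The control $u'=\tilde u\chi_{\Omega\setminus B_{2\rho}}$ therefore has the state $z\chi_{\Omega\setminus B_{2\rho}}$, and $\|u'-\bar u\|\le\|u-\bar u\|$. By (c) and Proposition 2.1,

$$\begin{aligned}J_I(\tilde u)&\ge J_{I\setminus\{w\}}(u')+\tfrac12y_w^2-y_wz(w)+\tfrac\nu2\|\tilde u\|^2_{L^2(B_{2\rho})}\\&\ge J_I(\bar u)+(4\pi\nu g-y_w)z(w)\ge J_I(\bar u).\qquad\square\end{aligned}$$

REMARK 3.4 At $y_w=4\pi\nu f_-(w)$, the value $f(w)$ does not decide optimality. Let $I=\{w\}$ and $y_w=4\pi\nu g$. If $f\equiv-g$, then $\bar u=0$ is a global minimizer by Proposition 2.1. If instead $f<0$ in $\Omega$ and $f=-g+\frac\sigma4|x-w|^2$ near $w$, a direct computation gives

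$$J_I(U(y_{w,R}))-J_I(0)=\tfrac1{32}g(g-2\pi\nu\sigma)R^4+O(R^6).$$

So $\bar u=0$ is not a local minimizer when $2\pi\nu\sigma>g$.

### 3.4 *Explicit global solutions*

THEOREM 3.5 Let $f\equiv-g<0$, and set

$$c_w=(y_w-4\pi\nu g)_+,\qquad R_w=2\sqrt{c_w/g}.$$

There is $\delta=\delta(\Omega,I)>0$, independent of $\nu$ and $g$, with the following property. Suppose that $\max_wy_w\le\delta g$, or that $I=\{w\}$ and $B_{R_w}(w)\subset\Omega$. Then (2.2) has the unique global minimizer and optimal state

$$\bar u=\sum_{w\in I}u_{w,R_w},\qquad\bar y=\sum_{w\in I}y_{w,R_w}.$$

In particular, $\bar y(w)=(y_w-4\pi\nu g)_+$ for all $w\in I$.

*Proof.* Let $u$ be a global minimizer with state $y$. Suppose first that there are disjoint open sets $O_w\supset B_{R_w}(w)$ in $\Omega$ with $w\in O_w$ and $y=0$ on $\partial O_w$. Proposition 2.1 gives

$$J_I(u)\ge\sum_{w\in I}\Big(\tfrac12(y(w)-y_w)^2+4\pi\nu g\,y(w)\Big)+\tfrac\nu2\|u\|^2_{L^2(\Omega\setminus\bigcup O_w)}.$$

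Each summand is minimized over $y(w)\ge0$ exactly at $c_w$. By (2.4), the resulting bound is attained by $\bar u$. The equality case of Proposition 2.1 then gives $u=\bar u$.

For a single point we take $O_w=\Omega$. In the other case, scaling reduces the problem to $g=1$. Fix $\rho$ such that the discs $B_{3\rho}(w)\Subset\Omega$ are disjoint. From $J_I(u)\le J_I(0)$ we get $\sum y(w)^2\le2\delta\sum y(w)$, so $y(w)\le C\delta$. For small $\delta$, the control $\sum_w u_{w,2\sqrt{y(w)}}$ produces the same point values as $u$. Hence

$$\|u\|^2\le8\pi\sum_w y(w)\le C\delta,\qquad\|y\|_{L^\infty}\le C\sqrt\delta,$$

with $C=C(\Omega,I)$. The state $y$ is cut-off minimal in each annulus $B_{3\rho}(w)\setminus\bar B_\rho(w)$. For small $\delta$, (3.2) gives $y=0$ on $\partial B_{2\rho}(w)$, and we take $O_w=B_{2\rho}(w)$. □

REMARK 3.6 Keep the setting of Theorem 3.5, with $\Omega$ polygonal, and use the $P^1$-discretization of [7, Sec. 4.3]. The discrete state is zero whenever $\int u\phi_z\le g\int\phi_z$ for all nodal basis functions $\phi_z$. So $u=0$ is a strict discrete local minimizer on every mesh, with $y_h=p_h=0$. All weights in the indicator of [7, Sec. 4.4] then vanish, although $J_I(0)-\min J_I=\frac12\sum c_w^2$. The indicator cannot report a discarded measurement in this situation, whereas the inequality in (1.1) can be checked directly.

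## 4. Limits of the penalization scheme

Let $\max_\epsilon(0,t)$ equal $t_+$ for $|t|\ge\epsilon$ and $(t+\epsilon)^2/(4\epsilon)$ otherwise. Consider positive parameters with

$$\gamma_k\to\infty,\qquad\gamma_k\epsilon_k\to0,\qquad r_k\to0, \tag{4.1}$$

and put $\delta_{v,k}=\chi_{B_{r_k}(v)}/(\pi r_k^2)$. The stationary points of the averaged penalized problem of [7, Sec. 3.1] are the solutions $y_k,p_k\in H_0^1(\Omega)$ of

$$-\Delta y_k-\gamma_k\max\nolimits_{\epsilon_k}(0,-y_k)=u_k+f,\qquad u_k=p_k/\nu, \tag{4.2a}$$

$$-\Delta p_k+V_kp_k=\sum_{v\in I}(y_v-y_k)\delta_{v,k},\qquad V_k=\gamma_k\max\nolimits'_{\epsilon_k}(0,-y_k). \tag{4.2b}$$

Note that $0\le V_k\le\gamma_k$, and that $V_k=0$ on $\{y_k\ge\epsilon_k\}$. If $u_k\rightharpoonup\bar u$ in $L^2(\Omega)$, then $y_k\to S(\bar u)$ uniformly [7, Thm. 2.8]. We do not use the $H_0^1$-convergence of $p_k$ stated in [7, (3.7d)], which is incompatible with the logarithmic poles in Theorem 3.5.

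### 4.1 *Radial comparison functions*

For $\gamma>0$ and $R\ge0$ set

$$\ell_0=\gamma^{-1/2},\qquad\ell=\max(R,\ell_0),\qquad H=-\Delta+\gamma\chi_{\{|x|>R\}}.$$

Let $G$ be the decaying solution of $HG=\delta_0$ in $\mathbb R^2$. Define

$$Q=\min(G,G(R)),\qquad Y(s)=\int_s^R2\pi tG(t)\,dt,$$

with $Q=G$ if $R=0$. Part (a) of the next lemma explains why the constant $4\pi$ survives penalization: it holds for every ratio $R/\ell_0$.

LEMMA 4.1 With an absolute constant $c>0$, the following statements hold.

(a) $HY=4\pi G-1$, $Y(R)=0$, and $Y(s)\le0$ for $s\ge R$.

(b) For $s\ge\ell$, both $G(s)$ and $\gamma\int_{\{|x|>s\}}Q\,dx$ are at most $e^{-c(s-\ell)/\ell_0}$.

(c) For $r\le\ell_0$, we have $\gamma\int_{B_r}QG\,dx\le\int_{B_{r/\ell_0}}(1-\log|x|)^2dx$.

(d) Let $\rho>R$, and let $N\in H_0^1(B_\rho)$ solve $HN=e$ with a radial $0\le e\in L^2(B_\rho)$. Then $N(R)\le\int_{B_\rho}Qe\,dx$.

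*Proof.* Put $\sigma=R/\ell_0$ and $\phi(s)=-2\pi sG'(s)$. Then $\phi=1$ on $(0,R]$. For $s>R$ and $t=s/\ell_0$,

$$G=\frac{K_0(t)}{2\pi\sigma K_1(\sigma)},\qquad\phi=\frac{tK_1(t)}{\sigma K_1(\sigma)},\qquad\phi'=-2\pi\gamma sG,$$

where $\sigma K_1(\sigma):=1$ for $\sigma=0$. Hence $\gamma Y=\phi-1$ for $s>R$. Since $-\Delta Y=4\pi G-\phi$ for all $s>0$, we obtain (a).

We have $cK_1\le K_0\le K_1$ on $[1,\infty)$. For $s\ge\ell$ this gives $\phi'\le-c\phi/\ell_0$ and $G\le\phi/t$. Together with $\phi\le1$ and $\gamma\int_{\{|x|>s\}}G\,dx=\phi(s)$, this proves (b).

For $s\le\ell$, the bound $\phi\le1$ gives $G(s)\le1+\log(\ell/s)$. If $\sigma\le1$, then (c) follows from $Q\le G$. If $\sigma>1$, it follows from $Q\le G(R)\le1/\sigma$ and $G(s)\le\sigma(1+\log(\ell_0/s))$ for $s\le\ell_0$.

Finally, $HQ$ is the uniform probability measure on $\{|x|=R\}$. Green's formula and $\partial_nN\le0$ on $\partial B_\rho$ give (d). □

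### 4.2 *The threshold for limits of stationary points*

THEOREM 4.2 Assume (4.1) and $\gamma_kr_k^2\to0$. Let $(y_k,u_k,p_k)$ solve (4.2), with $u_k\rightharpoonup\bar u$ in $L^2(\Omega)$. If $f$ is continuous at $w\in I$ and $S(\bar u)(w)=0$, then $y_w\le4\pi\nu f_-(w)$.

*Proof.* Take $w=0$ and write $\delta_k=\delta_{w,k}$. Suppose that the assertion fails, and choose $m$ with $4\pi\nu f_-(0)<m<y_w$. Then

$$d:=f(0)+\frac m{4\pi\nu}>0.$$

Fix a disc $B=B_\rho\Subset\Omega$ with $\bar B\cap I=\{0\}$ on which $f$ is bounded. All statements below refer to large $k$.

With $L_k=-\Delta+V_k$, define $P_k\ge0$ and $0\le\psi_k\le1$ by

$$L_kP_k=\delta_k,\quad L_k\psi_k=0\ \text{ in }B,\qquad P_k=0,\quad\psi_k=1\ \text{ on }\partial B.$$

Comparison gives $|p_k|\le C\sum_v(-\Delta)^{-1}\delta_{v,k}$, so the $p_k$ are uniformly bounded on $\partial B$. As $y_w-y_k\ge m$ on $B_{r_k}$, the maximum principle yields

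$$p_k\ge mP_k-C\psi_k\quad\text{in }B. \tag{4.3}$$

*The numbers $\theta_k=\int\psi_k\delta_k\,dx$ tend to zero.* Testing the equation for $P_k$ with $1-\psi_k$ gives $\int_BV_kP_k\,dx=1-\theta_k$. Thus $-\int_{\partial B_s}\partial_nP_k\,dS\ge\theta_k$ for $r_k<s<\rho$. The mean of $P_k$ over $\partial B_s$ is therefore at least $\frac{\theta_k}{2\pi}\log(\rho/s)$.

Fix $t<\rho$. We use Green's formula on $B_t$, the inequality $-\Delta y_k\ge u_k+f$ and (4.3) to obtain

$$y_k(0)-\frac1{2\pi t}\int_{\partial B_t}y_k\,dS\ge\Big(\frac{t^2}4-o(1)\Big)\frac{m\theta_k}{2\pi\nu}\log\frac\rho t-Ct^2.$$

The left hand side has a nonpositive limit. Hence $\limsup\theta_k\le C/\log(\rho/t)$, and we let $t\to0$.

*The largest inactive disc.* Let $x_k$ be a point of $\{y_k\le\epsilon_k\}\subset\bar\Omega$ nearest to $0$, and put $R_k=|x_k|$. Then $V_k=0$ in $B_{R_k}$. We have $R_k\to0$. Otherwise the previous step, applied along a subsequence in a smaller disc, would have $\psi_k\equiv1$.

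Let $H_k,G_k,Q_k,Y_k,\ell_k$ be the objects of Section 4.1 for $(\gamma_k,R_k)$. Then $\ell_k\to0$, $r_k/\ell_k\to0$, and $V_k\le\ell_k^{-2}$ in $B_{\ell_k}$. Harnack's inequality gives $\psi_k\le C\theta_k$ on $B_{\ell_k/2}$. Since $\psi_k$ is subharmonic,

$$\psi_k(x)\le C\theta_k+\frac{(\log(2|x|/\ell_k))_+}{\log(2\rho/\ell_k)}\quad\text{in }B.$$

Consequently, for every fixed $\Lambda>1$,

$$\sup_{B_{\Lambda\ell_k}}\psi_k\to0. \tag{4.4}$$

*A lower bound for $P_k$.* Let $\tilde G_k$ be the decaying solution of $H_k\tilde G_k=\delta_k$. Outside $B_{r_k}$ it equals $c_kG_k$ for a constant $c_k$. We have $c_k\ge1$, because the Green function of $H_k$ with pole outside $B_{r_k}$ is subharmonic in $B_{r_k}$. Also $V_k\le\gamma_k\chi_{\{|x|>R_k\}}$ a.e., so that $H_kP_k\ge\delta_k$. Comparison with $\tilde G_k/c_k-G_k(\rho)$ gives

$$P_k\ge G_k\chi_{\{|x|>r_k\}}-G_k(\rho)\quad\text{in }B, \tag{4.5}$$

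and $G_k(\rho)\to0$ by Lemma 4.1(b).

*Comparison of the states.* Since $\max_\epsilon(0,-y)\ge y_-$, equation (4.2a) implies $H_ky_k\ge u_k+f$. Fix $\Lambda>1$. By (4.3)–(4.5) and the continuity of $f$ at $0$,

$$H_ky_k\ge\frac m{4\pi\nu}(4\pi G_k-1)+\frac d2-\frac m\nu G_k\chi_{B_{r_k}}-C_0\chi_{\{|x|>\Lambda\ell_k\}}\quad\text{in }B,$$

where $C_0$ is independent of $k$ and $\Lambda$. Let $N_k\in H_0^1(B)$ solve

$$H_kN_k=\frac m\nu G_k\chi_{B_{r_k}}+(C_0+4)\chi_{\{|x|>\Lambda\ell_k\}},$$

and set

$$z_k=\frac m{4\pi\nu}Y_k+\frac d{2\gamma_k}-N_k-\big(|x|-\tfrac\rho2\big)_+^2.$$

The Laplacian of $(|x|-\rho/2)_+^2$ is at most $4\chi_{\{|x|>\rho/2\}}$. So Lemma 4.1(a) gives $H_kz_k\le H_ky_k$ in $B$. On $\partial B$ we have $z_k\le d/(2\gamma_k)-\rho^2/4\le y_k$. Hence $z_k\le y_k$ in $B$.

We evaluate this at $x_k$, where $Y_k=0$. By Lemma 4.1(b)–(d),

$$\gamma_k\epsilon_k\ge\frac d2-\frac m\nu\int_{B_{\sqrt{\gamma_k}\,r_k}}(1-\log|x|)^2dx-(C_0+4)e^{-c(\Lambda-1)}.$$

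Letting first $k\to\infty$ and then $\Lambda\to\infty$ gives $d\le0$, a contradiction. □

### 4.3 *Sharpness of the coupling*

The function $tK_1(t)$ decreases strictly from $1$ to $0$. Hence so does its average over discs,

$$\varkappa(\beta)=\frac2{\beta^2}\int_0^\beta t^2K_1(t)\,dt,\qquad\varkappa(0):=1,\quad\varkappa(\infty):=0.$$

PROPOSITION 4.3 Let $I=\{w\}$, $y_w>0$ and $f\equiv-g<0$. Assume (4.1) and $\sqrt{\gamma_k}\,r_k\to\beta\in[0,\infty]$. If $\varkappa(\beta)y_w<4\pi\nu g$, then for large $k$ there are solutions of (4.2) with $u_k\to0$ in $L^2(\Omega)$.

Since $S(0)=0$, the conclusion of Theorem 4.2 fails for suitable targets whenever $\beta>0$. For $\beta=0$, the proposition shows that the constant in that theorem is optimal.

*Proof.* Take $w=0$ and drop the index $k$ on the parameters. Let $G$ be the function of Section 4.1 for $R=0$, and set $P=G*\delta_{w,k}$ and $W=G*P$. By Lemma 4.1(a) and its proof, $4\pi\gamma\,G*G=tK_1(t)$ with $t=\sqrt\gamma|x|$. Convolutions of radially decreasing functions are maximal at the origin, so $4\pi\gamma W\le\varkappa(\sqrt\gamma r)$. We can therefore fix $m>y_w$ and $\eta>0$ such that $m\gamma W/\nu\le g-3\eta$ for large $k$.

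Fix $B=B_\rho\Subset\Omega$ and consider the closed convex set

$$\mathcal C=\{y\in C(\bar\Omega)\mid y\ge-g/\gamma\text{ in }\Omega,\ y\le-\epsilon\text{ in }\bar B\}.$$

For $\tilde y\in\mathcal C$, let $p$ solve (4.2b) with $\tilde y$ in place of $y_k$, and let $T\tilde y$ solve (4.2a) with the control $p/\nu$. The map $T$ is continuous and has relatively compact range.

The potential in (4.2b) equals $\gamma$ in $B$, and the right hand side lies between $0$ and $m\delta_{w,k}$. Comparison with $mP$ plus a multiple of $(-\Delta)^{-1}1$ gives

$$0\le p\le mP+C\gamma\sup_{|x|\ge\rho}P=mP+o(1), \tag{4.6}$$

uniformly in $\tilde y$. The constant $-g/\gamma$ is a subsolution of (4.2a), so $T\tilde y\ge-g/\gamma$.

For $x_0\in\bar B$ put

$$z_0=\frac m\nu W-\frac{g-2\eta}\gamma,\qquad z=z_0+\frac\eta4|x-x_0|^2.$$

For large $k$ we have $z_0\le-\eta/\gamma\le-\epsilon$, and $z\ge0$ on $\partial\Omega$. Moreover,

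$$-\Delta z-\gamma\max\nolimits_\epsilon(0,-z)\ge-\Delta z_0-\eta+\gamma z_0=\frac m\nu P-g+\eta\ge\frac p\nu-g.$$

Thus $T\tilde y(x_0)\le z_0(x_0)\le-\epsilon$, and $T$ maps $\mathcal C$ into itself. Schauder's theorem provides a solution of (4.2). Finally, $u_k\to0$ by (4.6), since $\|P\|^2\le G*G(0)=(4\pi\gamma)^{-1}$. □

## 5. Control constraints

An upper bound on the control raises the threshold. We prove this for interior points of the active set only, and do not extend Theorems 3.2, 3.3 and 4.2 in full. Let

$$U_{ad}=\{u\in L^2(\Omega)\mid a\le u\le b\}$$

with constants $a\le0<b<\infty$.

PROPOSITION 5.1 Let $f$ be continuous at $w\in I$ with $f(w)=-g<0$, and let $\tau=y_w/(4\pi\nu)>0$. If the state of a local minimizer of $J_I$ over $U_{ad}$ vanishes near $w$, then

$$\tau\big(1-e^{-b/\tau}\big)\le g. \tag{5.1}$$

Conversely, if $I=\{w\}$, $f\equiv-g$ and (5.1) holds, then $u=0$ is a global minimizer over $U_{ad}$.

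*Proof.* Take $w=0$. For the first assertion we may assume $b>g$, since (5.1) is trivial otherwise. As in Section 2.1, the minimizer $\bar u$ vanishes near $0$. Put $L=(\log(R^2/|x|^2))_+$ and $v=\min(b,\tau L)$. Let $z\ge0$ be the radial function supported in $\bar B_{\Lambda R}$, where $\Lambda^2=2b/g$, with

$$-\Delta z=b\chi_{B_R}-\tfrac g2\chi_{B_{\Lambda R}}.$$

For small $R$, the function $\bar y+z$ is a supersolution for the admissible control $\bar u+v$. Hence $\bar y\le S(\bar u+v)\le\bar y+z$. The values at the other tracking points are thus unchanged, and the value at $0$ is $O(R^2)$. Green's formula on $B_R$ gives $S(\bar u+v)(0)\ge\frac1{4\pi}\int L(v+f)\,dx$. Therefore

$$\begin{aligned}J_I(\bar u+v)-J_I(\bar u)&\le\nu\int_{B_R}\big(\tfrac12v^2-\tau L(v-g)\big)\,dx+o(R^2)\\&=\pi\nu\tau R^2\big(g-\tau(1-e^{-b/\tau})\big)+o(R^2),\end{aligned}$$

which proves (5.1).

For the converse, let $u\in U_{ad}$ with $S(u)(0)>0$; if $S(u)(0)=0$ there is nothing to prove. Let $G$ and $\mu$ be as in the proof of Proposition 2.1, and define

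$$\Psi(s)=\max_{a\le v\le b}\big(s(v-g)-\tfrac\nu2v^2\big).$$

Then $\Psi(0)=0$ and $\Psi'(s)=\min(b,s/\nu)-g$ for $s\ge0$. Consequently

$$J_I(0)-J_I(u)\le\int\Psi(y_wG)\,dx=y_w\int_0^\infty\Psi'(y_wt)\,\mu(t)\,dt.$$

With respect to the probability measure $4\pi e^{-4\pi t}dt$, the nondecreasing function $\Psi'(y_wt)$ has mean $\tau(1-e^{-b/\tau})-g\le0$. The function $e^{4\pi t}\mu(t)$ is nonnegative and nonincreasing. By Chebyshev's integral inequality, the right hand side is nonpositive. □
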